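\documentclass{amsart}
\usepackage{amssymb,mathtools,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\CM}{\mathcal{H}_{\mathfrak{m}}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\DE}{\mathcal{D}(\mathcal{E})}
\newcommand{\data}{\mu_{\mathrm{data}}}
\newcommand{\De}{\mathrm{d}}
\DeclareMathOperator{\dive}{div}

\title[The $\Gamma$-score via one integration by parts]{The $\Gamma$-score identity for random fields via one Euclidean integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

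\begin{abstract}
We give a short proof of Greco's theorem that the $\Gamma$-score of an Ornstein--Uhlenbeck noising process on a Hilbert space is a conditional expectation. Once tested against a cylindrical function, the identity involves finitely many coordinates, and it follows from one integration by parts in $\R^n$ in the noise variable. The argument uses no commutation relation, no Cameron--Martin theorem and no regularisation. It covers every data distribution that is absolutely continuous with respect to the Gaussian target. Lastly, we deduce that for data of finite entropy the score is a Malliavin derivative in the strong sense at every positive time.
\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models \cite{SSK21} sample from a distribution $\data$ by running a noising diffusion backwards in time. Reversal adds to the drift a term, the score, which depends on the unknown law of the noised data. The method is usable because this term is also a conditional expectation, and so can be learned by regression. In $\R^d$, with standard Gaussian measure $\frm$, the Ornstein--Uhlenbeck (OU) process started from $X_0\sim\data$ satisfies, at any fixed $t>0$,
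\begin{equation}\label{eq:noise}
X_t=aX_0+bZ\,,\qquad a\coloneqq e^{-t/2}\,,\quad b\coloneqq\sqrt{1-e^{-t}}\,,
\end{equation}
with $Z\sim\frm$ independent of $X_0$. The density $\rho_t$ of $X_t$ with respect to $\frm$ then obeys Tweedie's formula \cite{Rob56,Efr11}
\begin{equation}\label{eq:tweedie}
\nabla\log\rho_t(y)=\sigma^{-1}\,\E[X_0-aX_t\,|\,X_t=y]\,,\qquad \sigma\coloneqq\frac{b^2}{a}=e^{t/2}-e^{-t/2}\,.
\end{equation}

The main theorem of Greco \cite[Theorem 1]{Gre25} extends \eqref{eq:tweedie} to a Gaussian measure on a Hilbert space. In that setting the abstract time-reversal formula of \cite{CCGL23} adds to the generator the term $\Gamma(\rho_t,u)/\rho_t$, called the $\Gamma$-score, where $\Gamma$ is the carr\'e du champ of the Malliavin gradient. This note proves Greco's theorem by a computation about as long as the Euclidean one.

\subsection{The point of view of test functions}
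The usual proof of \eqref{eq:tweedie} differentiates the transition density. In infinite dimensions no such density exists, because the law of $a\Phi+bZ$ is singular with respect to $\frm$. A weak derivative, however, is determined by expectations alone. For a smooth compactly supported vector field $V$ on $\R^d$,
\[
\int\nabla\rho_t\cdot V\,\De\frm=\E\bigl[X_t\cdot V(X_t)-\dive V(X_t)\bigr]\,,
\]
and the right-hand side can be integrated by parts in $Z$ while $X_0$ is kept fixed. Only $V$ is differentiated. On a Hilbert space the test fields are cylindrical, so this expectation still involves finitely many coordinates, although $\rho_t$ depends on all of them. No finite-dimensional approximation of $\rho_t$ is therefore needed.

\subsection{Main contributions}
Section~\ref{sec:forward} recalls the setting. As in \cite[Section 3]{Gre25}, the function $\Gamma(\rho_t,u)$ is defined by testing against cylindrical functions, and we check that this agrees with the Malliavin gradient whenever the latter exists. In Section~\ref{sec:score} we prove (Theorem~\ref{thm:score}) that for every $\data\ll\frm$, every cylindrical $u$ and every $t>0$,
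\[
\frac{\Gamma(\rho_t,u)}{\rho_t}(\Phi)=\sigma^{-1}\,\E\bigl[I(\bar\nabla u(X_t))(X_0-aX_t)\,\big|\,X_t=\Phi\bigr]\qquad\text{for $\frm$-a.e. }\Phi\,,
\]
where $\bar\nabla$ is the Malliavin gradient and $I$ the Paley--Wiener integral. The proof is the chain of equalities \eqref{eq:chain}. It treats all $u$ at once, and it establishes the existence of $\Gamma(\rho_t,u)$ together with its value. No entropy, moment or Sobolev condition enters.

Finite entropy is a standing assumption in the surrounding discussion of \cite{Gre25}. Under that assumption, Corollary~\ref{cor:strong} shows that the identity holds with the strong Malliavin gradient of $\rho_t$ for every $t>0$. The entropic convergence bound of \cite{Gre25} is a separate result, which we do not revisit.

\subsection{Comparison with existing literature}
The proof in \cite{Gre25} starts from linear $u$ and writes $\rho_t=P_{t-\varepsilon}\rho_\varepsilon$, where $P_t$ is the OU semigroup. It makes repeated use of the commutation relation $\bar\nabla P_t=e^{-t/2}P_t\bar\nabla$, of the symmetry of $P_t$ and of the Malliavin divergence. It then lets $\varepsilon\downarrow0$, solves the resulting linear equation for the score, and extends to general $u$. The Sobolev regularity of the densities comes from the theory of gradient flows. None of these steps appears below.

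A second route is to differentiate a Cameron--Martin density under the integral sign and apply Bayes' rule. Zakai \cite[Proposition 4.1]{Zak05} obtained Tweedie's formula on an abstract Wiener space in this way, for signals with values in the Cameron--Martin space. For generative models see \cite{LKB23} and \cite[Appendix C.2]{YMB25}, where differentiability of the density is a hypothesis. In infinite dimensions the Cameron--Martin space is $\frm$-null, so Zakai's support condition excludes every $\data\ll\frm$. The same technique gives the classical gradient formula for $P_tf$ when $f\in\rmL^p(\frm)$ and $p>1$ \cite[Chapter 5]{Bog98}. With reversibility and Bayes' rule, that formula yields the theorem for such densities. We do not invoke it, and its Sobolev conclusion fails for general $f\in\rmL^1(\frm)$ (Remark~\ref{rem:cauchy}).

The closest earlier work integrates by parts in the noise. Mirafzali, Proske, Venturi and Marinescu \cite{MPVM25} compute logarithmic derivatives for linear SPDEs with a deterministic initial condition, by means of the Malliavin covariance operator, a covering vector field and its Skorokhod integral. See \cite{MPM26} for further classes of SPDEs. The survey \cite[Section 4]{MM26} presents score identities as integrations by parts, and recovers Tweedie's formula by conditioning on $X_0$ and averaging. We condition on $X_0$ in the same way, but need no calculus on path space.

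The underlying idea is classical, and we claim no credit for it. The Gaussian integration by parts is Stein's lemma \cite{Ste81}. That the score of an independent sum is a conditional expectation of the score of one summand goes back to Stam and Blachman \cite{Sta59,Bla65}. It underlies denoising score matching \cite{Vin11}, and it has a counterpart for convolutions of differentiable measures \cite{Bog10}. Integration by parts is also the basis of the infinite-dimensional time reversal in \cite{FW86}. Our contribution is the observation that Stein's lemma, applied to the vector field $v\bar\nabla u$ for a test function $v$, already gives the whole of Greco's theorem.

\section{Noising dynamics and the weak carr\'e du champ}\label{sec:forward}

Let $\rmH$ be a separable Hilbert space and $\frm$ a centred Gaussian measure on it. Its covariance $C$ satisfies $CY_\ell=C_\ell Y_\ell$ for an orthonormal basis $(Y_\ell)$, with $C_\ell>0$ and $\sum_\ell C_\ell<\infty$. The Cameron--Martin space is $\CM=C^{1/2}\rmH$, with norm $\|h\|_{\CM}=\|C^{-1/2}h\|_\rmH$. For $h\in\CM$ we use the version
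\[
I(h)(\Phi)\coloneqq\sum_\ell C_\ell^{-1}\langle h,Y_\ell\rangle_\rmH\,\langle\Phi,Y_\ell\rangle_\rmH
\]
of the Paley--Wiener integral. Under $\frm$ the terms are independent centred Gaussians of total variance $\|h\|_{\CM}^2$. Hence the series converges on a Borel linear subspace of full measure, on which $I(h)$ is linear.

We call \emph{chart} a vector $\xi=(I(e_1),\dots,I(e_n))$ with $e_1,\dots,e_n$ orthonormal in $\CM$. Under $\frm$ it is standard Gaussian in $\R^n$. The algebra $\PC$ of cylindrical functions consists of the functions $F(\xi)$, where $F$ is smooth and has polynomial growth together with its derivatives. By Gram--Schmidt, finitely many elements of $\PC$ can always be written in a common chart. For $u=F(\xi)$ and $v=G(\xi)$, the Malliavin gradient, the carr\'e du champ and the OU generator are given by
\[
\bar\nabla u=\sum_{i=1}^n\partial_iF(\xi)\,e_i\,,\qquad \Gamma(u,v)=(\nabla F\cdot\nabla G)(\xi)\,,\qquad 2Lu=\Delta F(\xi)-\xi\cdot\nabla F(\xi)\,.
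\]
In particular
\begin{equation}\label{eq:V}
-\Gamma(u,v)-2vLu=\xi\cdot V(\xi)-\dive V(\xi)\,,\qquad\text{where }V\coloneqq G\,\nabla F\,.
\end{equation}

Our one tool is the Euclidean integration by parts
\begin{equation}\label{eq:stein}
\E[\dive U(z)]=\E[z\cdot U(z)]\,.
\end{equation}
Here $z$ is standard Gaussian in $\R^n$, and $U$ is a smooth vector field which has polynomial growth together with its derivatives. Taking $U=RV$ shows that for $\rho=R(\xi)\in\PC$,
\begin{equation}\label{eq:weak}
\int v\,\Gamma(\rho,u)\,\De\frm=-\int\rho\,\bigl(\Gamma(u,v)+2vLu\bigr)\,\De\frm\,.
\end{equation}
When $G$ has compact support, the function \eqref{eq:V} is bounded, so the right-hand side makes sense for every $\rho\in\rmL^1(\frm)$. This gives $\Gamma(\rho,u)$ its weak meaning.

\begin{definition}\label{def:weak}
Let $u\in\PC$ and $\rho\in\rmL^1(\frm)$. We call $v$ a \emph{test function} for $u$ if, in some chart, $u=F(\xi)$ and $v=G(\xi)$ with $G\in\mathcal{C}^\infty_c(\R^n)$. We write $\Gamma(\rho,u)$ for a measurable function such that $v\,\Gamma(\rho,u)\in\rmL^1(\frm)$ and \eqref{eq:weak} holds for every test function $v$.
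\end{definition}

Let $\mathbb{D}^{1,p}$ be the domain of the closure of $\bar\nabla$ in $\rmL^p(\frm)$, so that $\DE=\mathbb{D}^{1,2}$ is the domain of the Dirichlet form. The definition has the two usual properties of a weak derivative.

\begin{remark}\label{rem:weak}
(i) \emph{If $\Gamma(\rho,u)$ exists, it is unique $\frm$-a.e.} Let $g$ be the difference of two candidates. Complete the vectors $e_1,\dots,e_k$ of a chart for $u$ to an orthonormal basis of $\CM$, and put $\xi^n=(I(e_i))_{i\le n}$. For $\chi\in\mathcal{C}_c^\infty(\R^k)$, the integrable function $\chi(\xi^k)g$ is orthogonal to $G(\xi^n)$ for all $n\ge k$ and $G\in\mathcal{C}_c^\infty(\R^n)$. Thus $\E_\frm[\chi(\xi^k)g\,|\,\xi^n]=0$. The $I(e_i)$ generate the Borel $\sigma$-field up to null sets, so $\chi(\xi^k)g=0$ by martingale convergence. Since $\chi$ is arbitrary, $g=0$.

(ii) \emph{If $\rho\in\mathbb{D}^{1,1}$, then $\Gamma(\rho,u)=\langle\bar\nabla\rho,\bar\nabla u\rangle_{\CM}$.} Indeed, $v\bar\nabla u$ and \eqref{eq:V} are bounded, so \eqref{eq:weak} passes from $\PC$ to its closure. This includes the case $\sqrt\rho\in\DE$. If $p_j\in\PC$ and $p_j\to\sqrt\rho$ in $\DE$, then $p_j^2\to\rho$ in $\mathbb{D}^{1,1}$ by the Cauchy--Schwarz inequality, and $\bar\nabla\rho=2\sqrt\rho\,\bar\nabla\sqrt\rho$.
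\end{remark}

The forward process solves $\De X_s=-\frac12X_s\,\De s+\De W_s$. Here $X_0\sim\data\ll\frm$, and $W$ is an independent $\rmH$-valued Brownian motion with $W_1\sim\frm$. Fix $t>0$. By variation of constants, \eqref{eq:noise} holds in $\rmH$ with
\[
Z\coloneqq b^{-1}\int_0^te^{-(t-s)/2}\,\De W_s\sim\frm\,,
\]
which is independent of $X_0$. We use nothing else about the dynamics. Since $\frm$ is invariant and $\data\ll\frm$, the law $\mu_t$ of $X_t$ has a density $\rho_t$ with respect to $\frm$. In particular $X_0$, $X_t$ and $Z$ lie almost surely in the subspace on which a given $I(h)$ is linear.

\section{The $\Gamma$-score via integration by parts}\label{sec:score}

Conditional expectations given $X_t=\Phi$ are integrals against the conditional law of the forward process. Their absolute convergence is part of the next statement.

\begin{theorem}[$\Gamma$-score identification, {\cite[Theorem 1]{Gre25}}]\label{thm:score}
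Let $\data\ll\frm$, $u\in\PC$ and $t>0$. Then $\Gamma(\rho_t,u)$ exists, and for $\frm$-a.e. $\Phi$,
\begin{equation}\label{eq:main}
\frac{\Gamma(\rho_t,u)}{\rho_t}(\Phi)=\frac{1}{e^{t/2}-e^{-t/2}}\,\E\bigl[I(\bar\nabla u(X_t))(X_0-e^{-t/2}X_t)\,\big|\,X_t=\Phi\bigr]\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $S(\Phi)$ denote the right-hand side. Let $v=G(\xi)$ be a test function for $u=F(\xi)$, and put $V=G\,\nabla F$. Set $x=\xi(X_0)$, $y=\xi(X_t)$ and $z=\xi(Z)$. Then $z$ is standard Gaussian and independent of $x$, and $y=ax+bz$. Since $a^2+b^2=1$, we have $\sigma^{-1}(x-ay)=y-z/b$, and so
\[
S(X_t)=\sigma^{-1}\,\E\bigl[\nabla F(y)\cdot(x-ay)\,\big|\,X_t\bigr]=\E\bigl[\nabla F(y)\cdot(y-z/b)\,\big|\,X_t\bigr]\,.
\]
This converges absolutely almost surely, because $y$ is a function of $X_t$ and $z$ is integrable.

Apply \eqref{eq:stein} to $U(z)=V(ax+bz)$ with $x$ fixed, and average over $x$. This gives $b\,\E[\dive V(y)]=\E[z\cdot V(y)]$. Together with \eqref{eq:V} and the tower property, it yields
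\begin{equation}\label{eq:chain}
\begin{aligned}
-\int\rho_t\,\bigl(\Gamma(u,v)+2vLu\bigr)\,\De\frm&=\E\bigl[y\cdot V(y)-\dive V(y)\bigr]\\
&=\E\bigl[V(y)\cdot(y-z/b)\bigr]\\
&=\E\bigl[v(X_t)\,S(X_t)\bigr]=\int v\,S\rho_t\,\De\frm\,.
\end{aligned}
\end{equation}
Every integrand here is integrable, because $V$ has compact support. Hence $\Gamma(\rho_t,u)=S\rho_t$. We conclude by dividing by $\rho_t$, which is positive $\frm$-a.e. (Lemma~\ref{lem:positive} below).
\end{proof}

\begin{remark}\label{rem:cauchy}
If each $I(h)(X_0)$ has moments of all orders, then \eqref{eq:chain} holds as written for every $v\in\PC$. Under the sole hypothesis $\data\ll\frm$, the test functions have to be localised. Take $\rmH=\R$, $\frm=\mathcal{N}(0,1)$, $u(\Phi)=\Phi$, and let $\data$ be the Cauchy law. For $v=1$ the right-hand side of \eqref{eq:weak} is $\E[X_t]$, which is undefined. Moreover $S(X_t)=X_t-b^{-1}\E[Z\,|\,X_t]$, so that
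\[
\int|\Gamma(\rho_t,u)|\,\De\frm=\E|S(X_t)|\ge\E|X_t|-b^{-1}=\infty\,.
\]
Thus $\rho_t\notin\mathbb{D}^{1,1}$, although \eqref{eq:main} holds.
\end{remark}

Division by $\rho_t$ is always legitimate $\mu_t$-a.e. The following standard fact serves only to replace $\mu_t$ by $\frm$, and we include a proof to keep the note self-contained.

\begin{lemma}\label{lem:positive}
For every $t>0$ we have $\rho_t>0$ $\frm$-a.e.
\end{lemma}

\begin{proof}
Let $A=\{\rho_t=0\}$, so that $X_t\notin A$ almost surely. Let $\Pi_n$ be the orthogonal projection onto the first $n$ vectors $Y_\ell$, and put
\[
g_n(\Phi)\coloneqq\mathbb{P}\bigl(\Pi_nZ+\Phi-\Pi_n\Phi\in A\bigr)\,.
\]
Given $X_0$ and $Z-\Pi_nZ$, the vector $\Pi_nX_t$ is a nondegenerate Gaussian in $\Pi_n\rmH$. Its conditional law therefore has the same null sets as the law of $\Pi_nZ$, and so $g_n(X_t)=0$ almost surely. On the other hand, $g_n$ is the conditional $\frm$-probability of $A$ given all coordinates but the first $n$. By backward martingale convergence and Kolmogorov's zero-one law, $g_n\to\frm(A)$ holds $\frm$-a.e., hence $\mu_t$-a.e. Thus $\frm(A)=0$.
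\end{proof}

The proof of the theorem is now complete. As a consequence, we show that under finite relative entropy $\mathscr{H}(\data|\frm)=\int\rho_0\log\rho_0\,\De\frm$ the weak derivative is a strong one. The estimate below is an integrated form of the classical reverse logarithmic Sobolev inequality \cite[Section 5.5]{BGL14}.

\begin{corollary}\label{cor:strong}
Suppose that $\mathscr{H}(\data|\frm)<\infty$. Then for every $t>0$ we have $\sqrt{\rho_t}\in\DE$ and
\[
\int\|\bar\nabla\sqrt{\rho_t}\|_{\CM}^2\,\De\frm\le\frac{\mathscr{H}(\data|\frm)}{2(e^t-1)}\,.
\]
In particular $\rho_t\in\mathbb{D}^{1,1}$, and \eqref{eq:main} holds with $\Gamma(\rho_t,u)=\langle\bar\nabla\rho_t,\bar\nabla u\rangle_{\CM}$.
\end{corollary}

\begin{proof}
Fix an orthonormal basis $(e_i)$ of $\CM$. Put $\xi^n=(I(e_i))_{i\le n}$, $x=\xi^n(X_0)$, $y=\xi^n(X_t)$ and $w=(x-ay)/b$. The law of $y$ is a Gaussian convolution, so it has a smooth positive density $r_n$ with respect to the standard Gaussian measure, and $r_n(\xi^n)=\E_\frm[\rho_t\,|\,\xi^n]$. Theorem~\ref{thm:score}, applied in $\R^n$, gives
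\[
\E[w\,|\,y]=\frac{\sigma}{b}\,\nabla\log r_n(y)\,.
\]
Let $\theta(y)$ be this vector multiplied by $\mathbf{1}_{\{|y|\le K\}}$, and put $f=\theta(y)\cdot w-\frac12|\theta(y)|^2$. This is an integrable function of $(X_0,Z)$. If $(X_0,Z)$ is given the law $\frm\otimes\frm$, then $w$ is standard Gaussian and independent of $y$, so $e^f$ has mean one. We apply the entropy inequality $\E_{\mathrm P}f\le\mathscr{H}(\mathrm P|\mathrm Q)+\log\E_{\mathrm Q}e^f$ with $\mathrm P=\data\otimes\frm$ and $\mathrm Q=\frm\otimes\frm$, and obtain
\[
\tfrac12\,\E|\theta(y)|^2=\E f\le\mathscr{H}(\data|\frm)\,.
\]
Since $\sigma^2/b^2=e^t-1$, letting $K\to\infty$ gives
\[
\int|\nabla\sqrt{r_n}|^2(\xi^n)\,\De\frm=\frac14\,\E|\nabla\log r_n(y)|^2\le\frac{\mathscr{H}(\data|\frm)}{2(e^t-1)}\,.
\]
Multiplying by smooth cut-offs in $\R^n$ shows that $\sqrt{r_n}(\xi^n)\in\DE$. This sequence is bounded in the Hilbert space $\DE$. It converges to $\sqrt{\rho_t}$ in $\rmL^2(\frm)$, by martingale convergence and the inequality $|\sqrt p-\sqrt q|^2\le|p-q|$. Weak compactness and lower semicontinuity give $\sqrt{\rho_t}\in\DE$ with the stated bound. The last assertion follows from Remark~\ref{rem:weak}(ii).
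\end{proof}

\end{document}
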